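# The Time to Equilibrium in Test-Time Compute Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a test-time compute game, providers of large language models (LLMs) compete for users by choosing how much compute to spend on a query. Providers who repeatedly improve their utility are known to reach an equilibrium in finite time. We ask how long this takes with $N$ providers, $K$ compute levels and boundedly rational users. It can take $\lfloor K/2\rfloor^N$ moves, close to the trivial bound of $K^N$, and it can take exponentially many moves even if providers are selected at random. However, if the selected provider also picks an improving level at random, the market reaches an exact equilibrium after $O(N^4K^3\log^2N)$ expected moves, whatever the prices, costs, qualities and degree of rationality. Further, if providers best respond and none is kept waiting, it does so within $2N(K-1)$ rounds, which is optimal up to a factor of two. Altogether, we determine which of nine natural dynamics are polynomial.

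## 1 Introduction

Providers of LLM-as-a-service bill by the token and decide how many tokens their models spend on reasoning. Velasco et al. (2026) model the resulting competition as a *test-time compute game* and show that its equilibria can be socially inefficient. To justify the focus on equilibria, they exhibit a potential function, which implies that any sequence of profitable changes in test-time compute (TTC) must end.

This argument only rules out visiting a profile twice. In one of their simulations, with nine providers and seven compute levels, it allows about $4\times10^7$ iterations, whereas they observe 44. An equilibrium says little about a market that would need millions of model updates to reach it, so it matters which of these two numbers is the better guide.

As an illustration, take two identical providers. Users choose among them and abstention in proportion to a weight, the *attraction*. Abstention has attraction 1, and each provider has two modes:

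| | Attraction | Profit per query |
|---|---|---|
| Low TTC | 8 | 1 |
| High TTC | 1 | 3 |

Against a low-TTC rival, the two modes earn $8/17$ and $3/10$. Against a high-TTC rival, they earn $8/10$ and $1$. Each provider thus wants to imitate the other and, if they start in different modes, one move settles the market. With more providers, a later move by a rival can make a provider undo its own. We show that such reversals can be nested exponentially often, and we identify the behaviors that prevent this.

**Our contributions.** A market dynamics specifies who moves next and which level the mover picks. We consider three options for each and classify all nine combinations (Table 1):

1. We show that best responses reach an equilibrium within $2N(K-1)$ rounds from any initial profile. This holds in every generic finite game with strategic complements and an additive aggregate.
2. We show that random better responses in random order reach an exact equilibrium in *strongly* polynomial time, that is, with a bound that depends only on $N$ and $K$.
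3. We show that the remaining six dynamics can take exponential time, for every finite degree of user rationality and every profit margin.

**Table 1: Worst-case time to equilibrium.** Entries count (expected) moves unless stated otherwise.

| Level picked | Arbitrary order | Fair order | Random order |
|---|---|---|---|
| Best response | $2^{\Omega(N)}$ (Thm. 4) | $\Theta(NK)$ rounds (Thm. 2) | $O(N^2K)$ (Thm. 2) |
| Random improving level | $2^{\Omega(N)}$ (Thm. 4) | $2^{\Omega(N)}$ (Thm. 5) | $O(N^4K^3\log^2N)$ (Thm. 3) |
| Arbitrary improving level | $2^{\Omega(N)}$ (Thm. 4) | $2^{\Omega(N)}$ (Thm. 5) | $2^{\Omega(N)}$ with $K=O(N)$ (Thm. 6) |

**Further related work.** Recent work on LLM markets has studied default reasoning budgets (Gundogan et al., 2026), procurement auctions (Rontogiannis et al., 2026) and model design (Huang et al., 2026). It concerns equilibrium outcomes and mechanisms, rather than the time competing providers need to settle.

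Our upper bounds belong to the literature on aggregative games and strategic complements. Best responses started from an extreme profile are monotone, and hence fast (Topkis, 1979), and similar monotonicity arguments are familiar in logit competition (Besbes and Sauré, 2016). From arbitrary profiles, the closest result is by Kukushkin (2004), who proves that best responses cannot cycle under additive aggregation and a single-crossing condition. Friedman and Mezzetti (2001) and Dindoš and Mezzetti (2006) prove convergence of random better responses. These three works give no polynomial bound. Rates are known for approximate equilibria when each player has small influence (Babichenko, 2018), for lottery contests (Ghosh and Goldberg, 2023), and for continuous-time dynamics in concave games (Ghosh, 2026). To our knowledge, ours are the first polynomial bounds for reaching an exact equilibrium of logit competition from any profile and with arbitrary finite menus.

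Our lower bounds use counters, a standard device in local search. Exponential paths are known in congestion games (Fabrikant et al., 2004), load balancing (Even-Dar et al., 2007) and weighted networks (Papp and Wattenhofer, 2019). Those constructions use many resources or a designed graph, whereas our providers interact through a single number. Kaznatcheev (2026) bounds the length of random ascents when the interaction graph has a small vertex cover. Here, that graph is complete.

## 2 A Model of Market Dynamics

We use the game of Velasco et al. (2026). Each of $N\ge2$ providers picks a level from an ordered set $\Theta$ of size $K\geq 2$. At level $\theta$, provider $i$ has quality $q_i(\theta)$, price $p_i(\theta)$ and cost $c_i(\theta)$. Quality is nondecreasing in $\theta$, while the price and the profit $p_i-c_i$ are positive and increasing. The provider offers value $V_i=q_i-p_i$, and abstention has value $V_0$. Market shares are logit with rationality $\beta\in(0,\infty)$.

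We define the attractions $x_i(\theta)=e^{\beta V_i(\theta)}$ and $x_0=e^{\beta V_0}$, and let $r_i=(p_i-c_i)\,x_i$. The utilities at a profile $\boldsymbol\theta\in\Theta^N$ are then

$$
U_i(\boldsymbol\theta)=\frac{r_i(\theta_i)}{X(\boldsymbol\theta)},\qquad X(\boldsymbol\theta)=x_0+\sum_{j=1}^Nx_j(\theta_j). \tag{1}
$$

The potential of Velasco et al. becomes $\Phi(\boldsymbol\theta)=\sum_i\log r_i(\theta_i)-\log X(\boldsymbol\theta)$. A deviation by provider $i$ changes $\Phi$ and $\log U_i$ by the same amount, which we call its *gain*.

A *move* is a unilateral deviation that strictly raises the deviator's utility, and a *path* is a sequence of moves. A provider with no available move is *content*, so a pure Nash equilibrium is a profile where everyone is content. A game is *generic* if the $NK+1$ values are distinct and, when $\beta<\infty$, no provider is ever indifferent between two levels.

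An *order* selects the next mover among the providers who are not content, possibly using the history. The *random order* selects uniformly. Equivalently, turns are drawn independently and uniformly, and content providers pass. A *round* is a stretch of consecutive moves in which every provider either moves or is content just before one of the moves. In the spirit of Chien and Sinclair (2011), an order is *$F$-fair* if any $F$ consecutive moves form a round, and *fair* if $F$ is polynomial. For example, taking turns cyclically is $N$-fair.

When users are perfectly rational ($\beta=\infty$), the highest value takes the whole market. In that case, counting the steps in the argument of Velasco et al. already answers our question:

**Proposition 1.** *In a generic game with $\beta=\infty$, every path has fewer than $(NK+1)K$ moves.*

From now on, we assume $\beta<\infty$. All proofs are in Appendix A.

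## 3 Fast Convergence in Test-Time Compute Games

We begin with providers who do not overshoot. A move is *cautious* if the mover's new attraction lies between its old attraction and that of its best response, the latter included. In particular, best responses are cautious.

**Theorem 2.** *In a generic game, a path of cautious moves contains at most $2N(K-1)$ disjoint rounds. For all $N$ and $K$, there is a generic game in which such a path contains $N(K-1)$. Under the random order, cautious providers reach an equilibrium after at most $N(N+1)(K-1)$ expected moves.*

The path splits into two phases. While some provider wants to lower its attraction, each round removes one provider–level pair from use for the rest of the phase. Afterwards, attractions only rise. The proof needs only that best responses are unique and nondecreasing in the rivals' total attraction.

The theorem also applies to the rule simulated by Velasco et al., in which a random provider shifts one level toward its best response, provided that each $V_i$ is single-peaked in $\theta$. Indeed, levels below the peak are dominated by the peak, so all providers leave them for good within $N^2K$ expected steps. Every later step is cautious, except that it need not be improving, which the proof never uses. The rule therefore stops after $O(N^2K)$ expected steps.

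Cautious moves require some knowledge of the best response. A provider without it may simply try a level and keep it if its utility rises. Such a provider can overshoot, and the two phases disappear. Nevertheless, we have the following theorem:

**Theorem 3.** *Let $\boldsymbol\theta^1,\boldsymbol\theta^2,\dots$ be random profiles of any test-time compute game, each obtained from the previous one by zero or more moves. Suppose that, given any history up to $t$ and any provider $i$ who is not content at $\boldsymbol\theta^t$, with probability at least $\kappa>0$ the profile $\boldsymbol\theta^{t+1}$ is $\boldsymbol\theta^t$ with $\theta_i^t$ replaced by a best response. Then, the expected time to reach a pure Nash equilibrium is*
$$
O\big(\kappa^{-1}N^3K^2\log^2N\big).
$$
*In particular, uniformly random improving levels in random order need $O(N^4K^3\log^2N)$ expected moves.*

Gains can be arbitrarily small compared with the range of $\Phi$, so dividing one by the other gives no such bound. Instead, we cover the relevant values of $\Phi$ by polynomially many intervals, so that every profile outside a small set lies in an interval not much longer than the gains available there. The market crosses each interval once, and quickly.

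The cover combines three known ideas. These are choices that take the aggregate as given (Alós-Ferrer and Ania, 2005), the small number of candidate optima in low-rank convex maximization (Allemand et al., 2001), and tying each scale of progress to a single variable (Goldberg and Tarjan, 1989).

## 4 Slow Convergence in Test-Time Compute Games

We now show that the hypotheses on the order and on the choice of level are both needed. Throughout this section, fix any $\beta\in(0,\infty)$ and any margin $\mu>0$. All games below are generic and satisfy $p_i=(1+\mu)c_i$. We start with unrestricted orders:

**Theorem 4.** *(i) For every $n\ge1$, there is a game with $N=3n$ and $K=2$ that has a path of at least $2^n$ best responses. (ii) For all $N$ and $K\ge4$, there is a game with a path of at least $\lfloor K/2\rfloor^N$ moves.*

In (i), each group of three providers stores one bit of a counter. To set its bit, a group pushes the total attraction up, then down, and then back to where it was. Along the way, the providers of all lower bits find it profitable to undo their moves. By (ii), the longest possible path has $\Theta(K^N)$ moves for fixed $N$. In view of Proposition 1, this slowness is due to the users' bounded rationality.

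The counter keeps the providers of high bits waiting. By Theorem 2, this is unavoidable when $K=2$, since every move is then a best response. One more level changes the answer:

**Theorem 5.** *For every $n\geq1$, there are a game with $N=3n+4$ and $K=3$, an initial profile and a $2N^2$-fair order with the following property. If each mover picks uniformly among its improving levels, the path has at least $2^n$ moves with probability at least $1-2^{1-n}$.*

Here, four additional providers turn small oscillations of the counter into brief, large swings of the total attraction, during which the waiting providers are content.

Thus, randomizing only the level is not enough. Our last result shows that randomizing only the order is not enough either:

**Theorem 6.** *For every $N=3n$, there are a game with $K=72N+2$, an initial profile and a history-dependent rule for picking improving levels such that, under the random order, the path has at least $2^n$ moves with probability at least $1-14N2^{-N}$. Under the cyclic order, the same holds with certainty and with $K=26$.*

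Under the random order, $K$ must grow with $N$. A provider who gets $K-1$ turns in a row ends at a best response, however it picks. Observing the market every $K-1$ turns, Theorem 3 therefore applies with $\kappa=N^{-(K-1)}$, and gives a polynomial bound for each fixed $K$.

## 5 Discussion and Limitations

**Model.** Our upper bounds rely only on the form of Eq. 1. They therefore also hold for logit competition in prices or assortments with $K$ profitable actions per firm. They do not cover users who differ in how they value quality, since there is then more than one aggregate.

**Tightness.** We do not expect the exponents in Theorem 3 to be optimal. Also, the fair column of Table 1 is a worst case over fair orders, and the order in Theorem 5 is adaptive. We do not know whether random improving levels are fast under the cyclic order in particular.

**Practical considerations.** Our slow markets use finely tuned values, and we do not claim that they resemble measured ones. They show that a general guarantee needs an assumption on how providers behave. Our results also say nothing about the welfare of the equilibrium that is reached.

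## 6 Conclusions

We have determined when the finite time to equilibrium in test-time compute games is polynomial. It can be almost as large as the number of profiles. However, it is polynomial, independently of all prices and qualities, if providers best respond in a fair order or experiment fully at random. Under either behavior, the equilibria of these markets are predictions that do not require an exponentially long wait.

## A Deferred Proofs

We use two facts repeatedly. First, write $Y=X-x_i(\theta_i)$ for the attraction of everything other than provider $i$. The ratio of its utilities at two levels is

$$
\frac{r_i(\theta')}{r_i(\theta)}\cdot\frac{x_i(\theta)+Y}{x_i(\theta')+Y},\quad\text{which is strictly increasing in $Y$ if } x_i(\theta')>x_i(\theta). \tag{2}
$$

Second, we may specify examples directly through $x$ and $r$, naming the levels as we like.

**Lemma 7.** *Fix $\beta,\mu\in(0,\infty)$ and positive numbers $x_0$, $x_i(\theta)$, $r_i(\theta)$. Up to renaming each provider's levels, there is a generic test-time compute game with $p_i=(1+\mu)c_i$ that preserves every strict preference given by Eq. 1.*

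*Proof.* There are finitely many strict preferences, so they survive small perturbations. Perturb the numbers so that all attractions are distinct, all ratios $r_i(\theta)/x_i(\theta)$ are distinct, and no indifference remains. Set $V_0=\beta^{-1}\log x_0$ and
$$
V_i=\beta^{-1}\log x_i,\qquad c_i=\Lambda r_i/x_i,\qquad p_i=(1+\mu)c_i,\qquad q_i=V_i+p_i .
$$
Order each provider's levels by cost. Prices and profits are then increasing and, for large $\Lambda$, qualities are positive and increasing. The utilities are $\mu\Lambda r_i/X$. ∎

### A.1 Proof of Proposition 1

Consider the second highest among $V_0$ and the $N$ offered values. A provider without users can only improve by taking the top position. The former highest value then becomes the second highest, which thus strictly increases. A move by the top provider leaves the second highest value unchanged and raises that provider's level. Hence, there are at most $NK$ moves of the first kind. They separate at most $NK+1$ runs of the second kind, each with at most $K-1$ moves. ∎

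### A.2 Proof of Theorem 2

Let $\xi_i(Y)$ be the attraction of the best response of provider $i$, where $Y$ ranges over the finitely many values it can face. By Eq. 2, $\xi_i$ is nondecreasing. Say that $i$ *wants to go down* if $\xi_i(Y)<x_i(\theta_i)$. Define
$$
b_i(\theta)=x_i(\theta)+\min\{Y:\xi_i(Y)\ge x_i(\theta)\},\qquad \min\emptyset=\infty .
$$
Then, $i$ wants to go down if and only if $X(\boldsymbol\theta)<b_i(\theta_i)$. Moreover, $b_i(\theta)$ is nondecreasing in $x_i(\theta)$. Rank the $NK$ pairs $(i,\theta)$ by increasing $b_i(\theta)$, breaking ties by increasing attraction. Let $R(\boldsymbol\theta)$ be the highest rank among the pairs $(i,\theta_i)$. Call a profile *ascending* if nobody wants to go down.

**Ascending profiles.** A cautious move from an ascending profile raises the mover's attraction, but not beyond $\xi_i(Y)$. It also raises $Y$ for all other providers. The new profile is therefore ascending, and at most $N(K-1)$ moves start from ascending profiles.

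**Other profiles.** Consider a cautious move by $i$ from $\boldsymbol\theta$ to a profile $\boldsymbol\theta'$ that is not ascending. We claim that $(i,\theta_i')$ has rank below $R(\boldsymbol\theta)$. If $i$ lowered its attraction, its own rank fell. If it raised it, then $i$ does not want to go down at $\boldsymbol\theta'$, so some $j\ne i$ does, and
$$
b_i(\theta_i')\le X(\boldsymbol\theta')<b_j(\theta_j).
$$
This proves the claim. Thus, as long as the profile is not ascending, $R$ never increases, and it strictly decreases whenever the provider holding the highest rank moves.

That provider has the largest $b_i(\theta_i)$, so it wants to go down, and it keeps the highest rank until it moves. Hence, $R$ strictly decreases in every round that ends in a non-ascending profile. A provider who wants to go down is not at its least attractive level, so $R$ takes at most $N(K-1)$ values on non-ascending profiles. Consequently, at most $N(K-1)$ disjoint rounds start in such a profile, and there are at most $2N(K-1)$ in total.

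**Random order.** In a non-ascending profile, the holder of the highest rank is selected with probability at least $1/N$. This can happen at most $N(K-1)$ times. The expected number of moves is thus at most $N^2(K-1)+N(K-1)$.

**Tightness.** Let $x_0=1$ and $x_i(k)=k$ for $k=1,\dots,K$, and set
$$
\frac{r_i(k+1)}{r_i(k)}=\frac{k+1+t_{i,k}}{k+t_{i,k}},\qquad t_{i,k}=(N-1)k+i-\tfrac12 .
$$
By Eq. 2, level $k+1$ beats level $k$ exactly when $Y>t_{i,k}$. So $k$ is the best response when $t_{i,k-1}<Y<t_{i,k}$. Suppose providers $1,\dots,i-1$ are at level $k+1$ and the others are at level $k<K$. The former face $Y=(N-1)k+i-1$ and the latter face $Y=(N-1)k+i$. Everyone but $i$ is then content, and the best response of $i$ is $k+1$. Starting with everyone at level 1, we obtain $N(K-1)$ moves, each of which is a round. Lemma 7 completes the proof. ∎

### A.3 Proof of Theorem 3

Let $h(d)=d-\log(1+d)=\int_0^d\frac{t}{1+t}\,dt$ for $d>-1$. The integral shows that

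$$
h(d)\ge\tfrac14\min\{d^2,1\},\qquad\text{and}\qquad h(d)\le d^2\ \text{ if } d\ge-\tfrac12 . \tag{3}
$$

For $Z>0$, let $\hat\theta_i(Z)$ maximize
$$
\psi_i(\theta;Z)=\log r_i(\theta)-x_i(\theta)/Z,
$$
with ties broken toward larger attraction. This is well defined because two levels with equal attraction have different profits. The attraction of $\hat\theta_i(Z)$ is nondecreasing in $Z$, so $\hat\theta_i(Z)$ changes at most $K-1$ times. Hence, there are at most $N(K-1)+1$ profiles $\hat{\boldsymbol\theta}(Z)$, which we call *landmarks*.

Let $\gamma_i(\boldsymbol\theta)\ge0$ be the gain of a best response of provider $i$, and let $\Gamma=\sum_i\gamma_i$. The main step is the following lemma.

**Lemma 8.** *Every game has a family $\mathcal I$ of $O(N^2K^2\log^2N)$ closed intervals of positive length with the following property. If $\boldsymbol\theta$ is not a landmark, then $\Phi(\boldsymbol\theta)$ lies in the lower half of some $I\in\mathcal I$ with $|I|\le132N\,\Gamma(\boldsymbol\theta)$.*

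*Proof.* We assign an interval to each such $\boldsymbol\theta$ and count the distinct intervals. Write $X$, $x_i$, $r_i$ for the quantities at $\boldsymbol\theta$, and $\hat X$, $\hat x_i$, $\hat r_i$ for those at $\hat{\boldsymbol\theta}=\hat{\boldsymbol\theta}(X)$. Let
$$
d_i=\frac{\hat x_i-x_i}{X},\qquad D=\sum_id_i=\frac{\hat X}{X}-1,\qquad \rho_i=\log\frac{\hat r_i}{r_i}-d_i .
$$
By the definition of $\hat\theta_i$, we have $\rho_i\ge0$. The gain of switching from $\theta_i$ to $\hat\theta_i$ is $g_i=\rho_i+h(d_i)$. It is positive whenever $\theta_i\neq\hat\theta_i$, since either $d_i\ne0$, or $d_i=0$ and $\hat r_i\neq r_i$. Therefore, $S=\sum_ig_i$ satisfies $0<S\le\Gamma$.

**Case 1: $S\le1/(16N)$.** By Eq. 3, every $|d_i|<1$ and $\sum_id_i^2\le4S$. By the Cauchy–Schwarz inequality,

$$
\Big(\sum_i|d_i|\Big)^2\le4NS\le\tfrac14 . \tag{4}
$$

In particular, $|D|\le\frac12$, and so
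$$
0\le\Phi(\hat{\boldsymbol\theta})-\Phi(\boldsymbol\theta)=\sum_i\rho_i+h(D)\le S+4NS\le5NS .
$$
Let $s$ be the integer power of two with $S\le s<2S$. We assign to $\boldsymbol\theta$ the interval with center $\Phi(\hat{\boldsymbol\theta})$ and radius $5Ns$. It has length at most $20N\Gamma$ and contains $\Phi(\boldsymbol\theta)$ in its lower half.

To count the possible values of $s$, define
$$
e_i=\frac{\hat x_i-x_i}{\hat X},\qquad \ell_i=\log\frac{\hat r_i}{r_i}-e_i,\qquad \omega=\max_i\big(|\ell_i|+e_i^2\big).
$$
Unlike $d_i$ and $\rho_i$, the numbers $e_i$ and $\ell_i$ depend only on the landmark and on the pair $(i,\theta_i)$. Thus, $\omega$ takes at most $NK$ values for each landmark.

We now compare $\omega$ with $S$, using $d_i=(1+D)e_i$ and $\ell_i=\rho_i+e_iD$. Since $|e_i|\le2|d_i|$, Eq. 4 gives
$$
|\ell_i|+e_i^2\le S+8NS+16S\le25NS .
$$
Conversely, $|d_i|\le\frac32\sqrt\omega$ and $|D|\le\frac32N\sqrt\omega$, so Eq. 3 gives
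$$
g_i=\ell_i-e_iD+h(d_i)\le\omega+\tfrac32N\omega+\tfrac94\omega\le5N\omega .
$$
Hence, $\omega/(25N)\le S\le5N^2\omega$, and each value of $\omega$ leaves $O(\log N)$ values for $s$. This case uses $O(N^2K^2\log N)$ intervals.

**Case 2: $S>1/(16N)$.** Let $Z$ be the integer power of two with $u=X/Z\in[1,2)$. The total $X$ is within a factor $N+1$ of its largest summand, which is one of $NK+1$ numbers. So $Z$ takes $O(NK\log N)$ values. Let $\tilde{\boldsymbol\theta}=\hat{\boldsymbol\theta}(Z)$, and define
$$
t_i=\psi_i(\tilde\theta_i;Z)-\psi_i(\theta_i;Z)\ge0,\qquad T=\sum_it_i,\qquad L_Z=\sum_i\psi_i(\tilde\theta_i;Z)-\frac{x_0}{Z}-\log Z+2 .
$$
Since $\Phi(\boldsymbol\theta)=\sum_i\psi_i(\theta_i;Z)+(X-x_0)/Z-\log X$, we have
$$
L_Z-\Phi(\boldsymbol\theta)=T+2-(u-\log u)\in[0,\,T+1].
$$
By $\log(1+d)\le d$, switching from $\theta_i$ to $\tilde\theta_i$ has gain at least
$$
t_i+\big(x_i(\tilde\theta_i)-x_i\big)\Big(\frac1Z-\frac1X\Big)\ge t_i-x_i\Big(\frac1Z-\frac1X\Big).
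$$
Summing over $i$ gives $\Gamma\ge T-(u-1)\ge T-1$. As $\Gamma>1/(16N)$, it follows that $T+1\le\Gamma+2\le33N\Gamma$.

Let $s$ be the integer power of two with $T+1\le s<2(T+1)$. We assign to $\boldsymbol\theta$ the interval with center $L_Z$ and radius $s$. It has length at most $132N\Gamma$ and contains $\Phi(\boldsymbol\theta)$ in its lower half. Given $Z$, the number $t^*=\max_it_i$ takes at most $NK$ values. Since $t^*+1\le T+1\le N(t^*+1)$, each of them leaves $O(\log N)$ values for $s$. This case uses $O(N^2K^2\log^2N)$ intervals. ∎

To prove the theorem, we measure progress by
$$
\Xi(\boldsymbol\theta)=\#\{\text{landmarks with potential below }\Phi(\boldsymbol\theta)\}+\sum_{I\in\mathcal I}\frac{|I\cap(-\infty,\Phi(\boldsymbol\theta)]|}{|I|}.
$$
This is a nondecreasing function of $\Phi$, so it never decreases along the process. Its values lie in $[0,\,NK+|\mathcal I|]$.

Suppose $\boldsymbol\theta^t$ is not an equilibrium. If it is a landmark, $\Xi$ grows by at least 1 with probability at least $\kappa$. Otherwise, take $I$ from Lemma 8. The events that $\boldsymbol\theta^{t+1}$ results from a best response of $i$ are disjoint across non-content providers $i$. Hence, the conditional expected growth of $\Xi$ is at least
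$$
\kappa\sum_i\min\Big\{\frac12,\frac{\gamma_i}{|I|}\Big\}\ge\kappa\min\Big\{\frac12,\frac{\Gamma}{|I|}\Big\}\ge\frac{\kappa}{132N}.
$$
Taking expectations and summing over $t$ yields
$$
\sum_{t\geq1}\Pr[\boldsymbol\theta^t\text{ is not an equilibrium}]\le\frac{132N}{\kappa}\big(NK+|\mathcal I|\big),
$$
which is the claimed bound. Uniformly random improving levels in random order satisfy the hypothesis with $\kappa=1/(NK)$. ∎

### A.4 Proof of Theorem 4

In this and the next two proofs, we rely on Lemma 7. We take $x_0=1$ and write each attraction as $M$ plus a *displacement*, with $M$ large enough that all $x_i$ and $r_i$ are positive. We let $X^*=1+NM$, and denote by $y$ the total displacement of a provider's rivals.

**The binary counter.** For $k=1,\dots,n$, let $w_k=5^k$ and create providers $A_k$, $B_k$, $C_k$, with parameters
$$
(\delta_i,\tau_i)=(w_k,-2w_k)\ \text{ for } A_k\text{ and }C_k,\qquad(\delta_i,\tau_i)=(-2w_k,2w_k)\ \text{ for }B_k .
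$$
Provider $i$ has levels $a\in\{0,1\}$, with displacement $a\delta_i$ and $r_i(a)=\alpha_i^a$, where $\alpha_i=1+\delta_i/(X^*+\tau_i)$. The ratio of its utilities at levels 1 and 0 is $\alpha_i/(1+\delta_i/(X^*+y))$. Therefore,

$$
\text{level 1 is better if }\delta_i(y-\tau_i)>0,\quad\text{and level 0 is better if }\delta_i(y-\tau_i)<0. \tag{5}
$$

Say that bit $k$ equals $a$ if $A_k$, $B_k$ and $C_k$ are all at level $a$. Let $z=\sum_ia_i\delta_i$, which is zero whenever all bits are defined. Suppose all bits are defined and $k$ is the lowest bit equal to 0. Let $v=2\sum_{j<k}w_j<w_k/2$. An *increment* consists of five phases, with the moves within a phase made in any order:

| Phase | Movers | Change | Reason it improves, by Eq. 5 | $z$ afterwards |
|---|---|---|---|---|
| 1 | $A_k$ | $0\to1$ | $y=0>-2w_k$ | $w_k$ |
| 2 | $B_j$, $j<k$ | $1\to0$ | $y\ge w_k>2w_j$ | $w_k+v$ |
| 3 | $B_k$ | $0\to1$ | $y=w_k+v<2w_k$ | $-w_k+v$ |
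| 4 | $A_j,C_j$, $j<k$ | $1\to0$ | $y<-w_k/2<-2w_j$ | $-w_k$ |
| 5 | $C_k$ | $0\to1$ | $y=-w_k>-2w_k$ | $0$ |

An increment has $3k$ moves. It sets bit $k$ and clears all lower bits. Starting from zero, we can thus perform $2^n-1$ increments, with at least $3(2^n-1)\geq2^n$ moves. All are best responses because $K=2$, which proves (i). For later use, note that $|y-\tau_i|>2$ at every move.

**The counter in base $P=\lfloor K/2\rfloor$.** For this paragraph only, let $w_k=(2P)^k$ for $k\geq1$. Provider $k$ has levels $\mathsf H_1,\dots,\mathsf H_P$ with displacement $w_k$, levels $\mathsf L_1,\dots,\mathsf L_P$ with displacement 0, and one unused level if $K$ is odd. Let $f_k(y)=\log(1+w_k/(X^*+y))$, which is decreasing, and set
$$
\log\frac{r_k(\mathsf H_{j+1})}{r_k(\mathsf L_j)}=f_k(-1),\qquad\log\frac{r_k(\mathsf H_j)}{r_k(\mathsf L_j)}=f_k(w_k).
$$
Then, $\mathsf L_j\to\mathsf H_{j+1}$ improves when $y\ge0$, and $\mathsf H_j\to\mathsf L_j$ improves when $y<w_k$. As $M\to\infty$, the gain of $\mathsf L_P\to\mathsf H_1$ is
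$$
Pf_k(w_k)-(P-1)f_k(-1)-f_k(y)=\frac{w_k\,(y-Pw_k-P+1)}{(X^*)^2}+O\big((X^*)^{-3}\big).
$$
For large $M$, it is positive at $y=w_{k+1}$, and hence at all $y\ge w_{k+1}$.

Read a profile of $\mathsf L$-levels as a number in base $P$. To add one, let $k$ be the first provider not at $\mathsf L_P$, and move it from $\mathsf L_j$ to $\mathsf H_{j+1}$. Next, move each $l<k$ from $\mathsf L_P$ to $\mathsf H_1$, which improves since $y\ge w_k\ge w_{l+1}$. Finally, move $l=k,k-1,\dots,1$ to the $\mathsf L$-level with the same index, which improves since $y=\sum_{l'<l}w_{l'}<w_l$. This gives at least $2(P^N-1)\ge P^N$ moves, and proves (ii). ∎

### A.5 Proof of Theorem 5

**The game.** Take the binary counter, and give each of its providers a third level with $r_i$ so small that it is always the worst. For each sign $\sigma\in\{+1,-1\}$, add a pair of providers with three levels:

- *rest*, with displacement $0$ and $r=1$;
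- *primed*, with displacement $-\sigma$ and $r=1-\sigma/(X^*-\sigma)$;
- *out*, with displacement $5\sigma w_n$.

By Eq. 5 with $\delta=\tau=-\sigma$, primed beats rest if $\sigma y<-1$, and rest beats primed at $y=0$. Choose $r(\text{out})$ so that, at $y=0$, the utility of out lies strictly between the other two. By Eq. 2, rest then beats out whenever $\sigma y\le0$.

Initially, the counter is at zero and each pair is in its *base state*, with one provider out and the other at rest. The displacements of the two pairs then cancel. Moreover, a provider whose partner is out faces $y=z$, as long as the other pair is in its base state.

**The order.** Run the increments, and give them alternating signs. In an increment of sign $\sigma$ that sets bit $k$, insert the following moves.

1. When $z=-\sigma w_k$, which happens after phase 1 or phase 4, select the resting provider of pair $\sigma$. Its only improving level is primed.
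2. After phase 5, select it again. Now $y=0$, so it picks rest or out, each with probability $1/2$.
3. If it picks out, we say that a *swing* of sign $\sigma$ occurs, and we select its partner. The partner faces $y=0$, and its only improving level is rest.

Either way, the pair returns to its base state. The primed provider shifts $y$ by only 1 for the counter's providers. Hence, each move of the increment remains the mover's only improving one.

If the counter ends, or if $4n$ consecutive increments fail to contain a swing of each sign, the order becomes cyclic for good. By a union bound, the second event has probability at most $2^n\cdot2\cdot2^{-2n}=2^{1-n}$. Otherwise, the path has at least $2^n$ moves.

**Fairness.** Just before move 3, each provider $i$ of the counter faces $\sigma y\ge5w_n-2w_n>|\tau_i|$. By Eq. 5, its best response is the more attractive of its levels 0 and 1 if $\sigma=+1$, and the less attractive one if $\sigma=-1$. Consider a stretch of complete increments with a swing of each sign. All four added providers move in it, and a provider of the counter who does not move is content during one of the two swings. The stretch is thus a round.

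An increment now has at most $3n+3$ moves, and $2N^2\ge(4n+2)(3n+3)+N$. So any $2N^2$ consecutive moves contain either $N$ moves in cyclic order or $4n+1$ complete increments. In the first case, they form a round. In the second, the first $4n$ of these increments did not trigger the change of order, so they contain a swing of each sign. ∎

### A.6 Proof of Theorem 6

Suppose that the turns are cut into blocks of a fixed length, and that every provider has between 1 and $G$ turns in each of the first $7(2^n-1)$ blocks. We construct a game with $K=24G+2$ in which every one of these turns can be used for a move.

**The game.** Let $J=6G$ and $\varepsilon=1/(4NJ)$. Give each provider of the binary counter the levels $(a,j)$ with $a\in\{0,1\}$ and $j\in\{-J,\dots,J\}$, where
$$
x_i(a,j)=M+a\delta_i+j\varepsilon,\qquad r_i(a,j)=\alpha_i^a\,\big(X^*+\tfrac12+j\varepsilon\big).
$$
We keep the notation $z=\sum_ia_i\delta_i$, which is an integer. The terms $j\varepsilon$ change $X$ by at most $1/4$ in total. Thus, a change of $a$ at fixed $j$ obeys Eq. 5 with $y$ shifted by at most $1/4$, and all moves of the counter remain improving.

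At fixed $a$, the utility is proportional to
$$
\frac{X^*+\frac12+j\varepsilon}{X^*+z+\eta+j\varepsilon},
$$
where $|\eta|\le1/4$ does not depend on $j$. It is strictly increasing in $j$ if $z\ge1$, and strictly decreasing if $z\le0$. Hence, the following *idle move* is improving whenever it stays in range: replace $j$ by $\max\{j+1,0\}$ if $z\ge1$, and by $\min\{j-1,0\}$ if $z\le0$.

**The rule.** Start with every provider at $(0,0)$. Each increment takes seven blocks: one for each phase, a pause after phase 1, and a pause after phase 5. The movers of a phase change $a$ at their first turn in its block. Every other turn is used for an idle move.

Every provider idles upward in the first pause, where $z=w_k$, and downward in the second, where $z=0$. A downward idle move leaves $j\le0$, and an upward one raises $\max\{j,0\}$ by at most 1. At most six blocks precede the first downward pause or separate two consecutive ones, so $j\le6G$ throughout. Symmetrically, $j\ge-6G$. All idle moves are therefore in range, and the path has at least $2^n$ moves.

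**The two orders.** For the cyclic order, take blocks of $N$ turns and $G=1$, so that $K=26$.

For the random order, take blocks of $N^2$ turns and $G=3N$, so that $K=72N+2$. Should a block violate the assumption, providers continue with arbitrary improving levels. A given provider has no turn in a given block with probability $(1-1/N)^{N^2}\le e^{-N}$. By the Chernoff bound, it has more than $3N$ turns with probability at most $(e^2/27)^N\le e^{-N}$. The assumption on the blocks thus fails with probability at most
$$
7\cdot2^{N/3}\cdot N\cdot2e^{-N}\le14N\,2^{-N}.\qquad∎
$$
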